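\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ps}{P_{\mathrm{SUF}}}
\newcommand{\Pn}{P_{\mathrm{NEC}}}
\newcommand{\Ms}{M^*_{\mathrm{SUF}}}
\newcommand{\Mn}{M^*_{\mathrm{NEC}}}

\begin{document}
\title{An Elementary Proof of the Throughput Asymptotics of Covert Communication over AWGN Channels with Gaussian Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Yu, Wei and Luo on the first and second order asymptotics of covert communication over an additive white Gaussian noise (AWGN) channel. We work in their model: the average error probability is fixed, and the power is limited by a fixed bound on the total variation distance (TVD) that a Gaussian codebook induces at the adversary. Achievability and converse both follow by projecting the received vector on the direction of a codeword. No central limit theorem, Berry--Esseen estimate or earlier coding theorem is needed. The two bounds agree up to $O(\log n)$ at every power of order $n^{-1/2}$, where $n$ is the block length. We thereby obtain the theorem as an equality, after two necessary corrections to its printed form: a missing factor $1/2$, and the pairing of the dispersions for error probabilities above $1/2$. We also compute both coefficients and show that, for large $n$, a suitable truncation of the Gaussian codebook preserves covertness.
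\end{abstract}

\begin{IEEEkeywords}
Covert communication, finite block length, total variation distance, second order asymptotics.
\end{IEEEkeywords}

\section{Introduction}

In covert communication, a transmitter must deliver a message while an adversary remains unsure whether anything was sent. Over AWGN channels, the number of bits that can be delivered in $n$ channel uses has order $\sqrt n$. This is the square root law of Bash, Goeckel and Towsley \cite{BGT}. Its constant was determined in \cite{WWZ,Bloch} under a relative entropy constraint, and for Gaussian channels under a TVD constraint in \cite{WB}. Second order terms for discrete channels are studied in \cite{TB,ZZL}.

For Gaussian codebooks under a TVD constraint, Yu, Wei and Luo \cite[Theorem~3]{YWL} gave upper and lower bounds on the throughput whose first two terms have orders $n^{1/2}$ and $n^{1/4}$. They find a necessary and a sufficient power level and substitute them in two normal approximations from their earlier work; see \cite{YWL0}. Most of the difficulty lies in those approximations. They apply the Berry--Esseen theorem to an information density whose variance vanishes with $n$ and whose moments depend on the energy of the codeword.

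Other treatments of vanishing power are known. Fereydounian et al.\ \cite[Theorem~3]{FHJM} adapt the fixed-power analysis that originates in \cite{PPV}. Yang et al.\ \cite[Theorem~2]{YCDPP} obtain the two leading terms, expressed as energy per bit, from a ratio of Neyman--Pearson functions. The recent papers \cite{YYWZ,LWZ} treat the different problem of keyed codes with maximal error and a relative entropy constraint. Their reliability analyses again use the Berry--Esseen theorem. Closest to our argument is the minimum energy analysis of Polyanskiy, Poor and Verd\'u \cite{PPVe}. Our converse is a relaxed form of theirs. Their achievability uses orthogonal codewords, and so needs far more than $n$ dimensions.

Our starting point is that the two terms of the expansion come from a single square. If the codewords have norm $r=\Theta(n^{1/4})$ and the error probability is $\epsilon$, the throughput in nats is
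\[
\tfrac12\bigl(r-Q^{-1}(\epsilon)\bigr)^2+O(\log n),
\]
where $Q$ is the standard normal tail function. The projection of the output on the direction of the transmitted codeword is exactly $\N(r,1)$, which fixes a threshold $t\approx r-Q^{-1}(\epsilon)$. Two elementary lemmas show that about $e^{t^2/2}$ messages, and no more, can be distinguished at this threshold. In the model of \cite{YWL}, this gives the following.
\begin{itemize}
\item A complete proof of \cite[Theorem~3]{YWL}, in corrected form and with equality in place of both inequalities. Section~\ref{sec:compare} shows why the corrections are unavoidable.
\item An achievability bound for the truncated Gaussian codebook that holds at every block length. It involves no third moment, output density or normalizing constant.
\item As supplements, a short derivation of the TVD formula \cite[Theorem~4]{YWL}, the exact coefficients of $n^{1/2}$ and $n^{1/4}$, and a proof that a suitable truncation preserves covertness for large $n$. In \cite{YWL} the effect of truncation is assumed negligible.
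\end{itemize}
The individual tools are classical and are credited where they appear. The contribution is the short route through them.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} contains the whole proof of the main theorem. Section~\ref{sec:tvd} gives the supplements, and Section~\ref{sec:end} concludes.

\section{The Channel Model and the Coding Scheme}\label{sec:model}

Alice encodes a uniform message from $\{1,\dots,M\}$ as $x\in\mathbb R^n$. Bob receives $Y=x+N$, and the adversary Willie receives $Z=x+N'$. As in \cite{YWL} the two noise levels are equal, and we scale them so that $N,N'\sim\N(0,I_n)$. Logarithms are natural. The parameters $\epsilon,\delta\in(0,1)$ are fixed, and implied constants may depend on them.

Let $M(n,\epsilon,P)$ be the largest size of a code with average error probability at most $\epsilon$ whose codewords satisfy
\[
\|x\|\le r:=\sqrt{nP}.
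\]
The capacity and the dispersion at power $P$ are
\[
C(P)=\tfrac12\log(1+P),\qquad V(P)=\tfrac12\bigl(1-(1+P)^{-2}\bigr).
\]

For $0<\mu<1$, the \emph{truncated Gaussian codebook} has independent codewords with law $\N(0,\mu PI_n)$ conditioned on the shell $\mu r\le\|x\|\le r$. This is the codeword law of \cite{YWL}. Bob knows the codebook, while Willie knows only its law.

Following \cite{YWL}, covertness is a condition on the power. Put $\PP_0=\N(0,I_n)$, $\PP_1=\N(0,(1+P)I_n)$ and
\[
v_n(P)=V_T(\PP_1,\PP_0)=\sup_A|\PP_1(A)-\PP_0(A)|.
\]
A power $P$ is \emph{admissible} if $v_n(P)\le\delta$. The maximal throughput is the logarithm of
\begin{equation}\label{eq:def}
M^*(n,\epsilon,\delta)=\sup\{M(n,\epsilon,P):v_n(P)\le\delta\}.
\end{equation}
The TVD actually produced by the truncated codebook is treated in Proposition~\ref{prop:trunc}.

Under average error, some such restriction on the codes is needed. Suppose $\epsilon+\delta>1$, map a fraction of the messages strictly between $1-\epsilon$ and $\delta$ to widely separated points, and map the rest to $0$. This gives arbitrarily large codes with error at most $\epsilon$ and TVD at most $\delta$.

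\section{First and Second Order Asymptotics}\label{sec:main}

We first prove two coding bounds, then locate the admissible powers, and finally combine the results.

\subsection{Converse and Achievability Bounds}

The converse compares each output law with pure noise, as in \cite{PPVe}.

\begin{Lemma}\label{lem:conv}
For every real $t$, a code with $M$ codewords of norm at most $r$ has average error probability
\begin{equation}\label{eq:conv}
P_e\ge Q(r-t)-\frac{e^{t^2/2}}{M}.
\end{equation}
\end{Lemma}

\begin{proof}
Write a codeword as $x=su$ with $\|u\|=1$ and $0\le s\le r$, and let $D$ be its decoding region. When $x$ is sent, $\ip uY\sim\N(s,1)$, and the density of $Y$ with respect to $\PP_0$ is $e^{s\ip uz-s^2/2}$. On the half-space $\ip uz\le t$, this density is at most $e^{st-s^2/2}\le e^{t^2/2}$. Hence
\[
\Pr[Y\in D]\le Q(t-r)+e^{t^2/2}\,\PP_0(D).
\]
The decoding regions are disjoint, so averaging over the messages gives $1-P_e\le Q(t-r)+e^{t^2/2}/M$.
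\end{proof}

For achievability we use Shannon's random coding with a threshold decoder \cite{Shannon}. For codewords of equal norm, the test below is the likelihood test against noise used in \cite{Bloch}. Dividing by the norm lets one Chernoff bound serve for all radii.

\begin{Lemma}\label{lem:ach}
Let $r=\sqrt{nP}>0$, $0<\mu\le1$ and $t\ge0$. Draw $M$ codewords independently from any rotation invariant law on the shell $\mu r\le\|x\|\le r$. There is a decoder whose error probability, averaged over the codebook, satisfies
\begin{equation}\label{eq:ach}
\E P_e\le Q(\mu r-t)+(M-1)\,e^{-t^2/(2(1+P))}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $U_m=X_m/\|X_m\|$ be the direction of the $m$th codeword. Bob outputs $m$ if it is the only index with $\ip{U_m}{Y}\ge t$. Condition on the transmitted codeword $x$. Its own statistic is $\N(\|x\|,1)$, so it fails the test with probability at most $Q(\mu r-t)$.

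Any other direction $U$ is uniform on the unit sphere and independent of $N$. We use the standard comparison of $U$ with a Gaussian vector. Let $R\ge0$ be independent of $U$ with $R^2\sim\chi^2_n$, so that $RU\sim\N(0,I_n)$. Jensen's inequality gives $\E R^{2k}\ge n^k$. Thus each even moment of $\ip Ux$ is at most the same moment of $\ip{RU}{x}/\sqrt n\sim\N(0,\|x\|^2/n)$, and the odd moments of both vanish. Summing the exponential series gives $\E e^{\lambda\ip Ux}\le e^{\lambda^2P/2}$. Given $U$, the variable $\ip UN$ is standard normal. Therefore
\[
\E e^{\lambda\ip UY}=e^{\lambda^2/2}\,\E e^{\lambda\ip Ux}\le e^{\lambda^2(1+P)/2}.
\]
Markov's inequality with $\lambda=t/(1+P)$ shows that $U$ passes the test with probability at most $e^{-t^2/(2(1+P))}$. A union bound completes the proof.
\end{proof}

\subsection{The Power Level under the Covert Constraint}

The sufficient and necessary powers of \cite{YWL} are $\Ps=\eta(y_0)-1$ and $\Pn=\eta(y)-1$, where
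\begin{gather*}
\eta(w)=\frac{1-2w+\sqrt{1-4w}}{2w},\\
y_0=\tfrac14(1-\delta^2)^{2/n},\qquad y=\tfrac14(1-\delta)^{4/n}.
\end{gather*}
For $0<w<1/4$, the number $\eta(w)$ is the root greater than $1$ of $\eta/(1+\eta)^2=w$. The next step follows \cite{YWL} and rests on Le Cam's inequalities, whose proof we include.

\begin{Lemma}\label{lem:power}
There is a largest admissible power $P_\delta$, and $\Ps\le P_\delta\le\Pn$. All three powers are $\Theta(n^{-1/2})$, since
\begin{equation}\label{eq:powers}
n\Ps^2\to8\log\frac1{1-\delta^2},\quad
n\Pn^2\to16\log\frac1{1-\delta}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $p_0,p_1$ be the densities of $\PP_0,\PP_1$, and put $v=v_n(P)$ and $\rho=\int\sqrt{p_0p_1}$. We have $\int\min(p_0,p_1)=1-v$ and $\int\max(p_0,p_1)=1+v$. The bound $\min(p_0,p_1)\le\sqrt{p_0p_1}$ and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:lecam}
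1-v\le\rho\le\sqrt{1-v^2}.
\end{equation}
A Gaussian integral gives $\rho^{4/n}=4(1+P)/(2+P)^2$, that is,
\begin{equation}\label{eq:rho}
\frac{P^2}{4(1+P)}=\rho^{-4/n}-1.
\end{equation}
So $\rho$ decreases strictly in $P$. It equals $\sqrt{1-\delta^2}$ at $\Ps$ and $1-\delta$ at $\Pn$. By \eqref{eq:lecam}, $\Ps$ is admissible and no $P>\Pn$ is. Since $v_n$ is continuous, $P_\delta$ exists. Finally, for fixed $\rho$, \eqref{eq:rho} gives $nP^2\to16\log(1/\rho)$.
\end{proof}

\subsection{Asymptotics of the Maximal Throughput}

Write $\Ms=M(n,\epsilon,\Ps)$ and $\Mn=M(n,\epsilon,\Pn)$. Since $M(n,\epsilon,P)$ is nondecreasing in $P$, Lemma~\ref{lem:power} gives
\begin{equation}\label{eq:sandwich}
\Ms\le M^*(n,\epsilon,\delta)=M(n,\epsilon,P_\delta)\le\Mn.
\end{equation}

\begin{Theorem}\label{thm:main}
Fix $\epsilon,\delta\in(0,1)$. For every sequence of powers $P=\Theta(n^{-1/2})$,
\begin{equation}\label{eq:main}
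\begin{split}
\log M(n,\epsilon,P)={}&nC(P)-\sqrt{nV(P)}\,Q^{-1}(\epsilon)\\
&+O(\log n).
\end{split}
\end{equation}
The truncated Gaussian codebook attains this expansion whenever $1-\mu=O(n^{-1/2}\log n)$.

In particular, $\log\Ms$, $\log M^*(n,\epsilon,\delta)$ and $\log\Mn$ are given by \eqref{eq:main} with $P=\Ps$, $P_\delta$ and $\Pn$, respectively. In each case the first term is $\Theta(n^{1/2})$ and the second is $-Q^{-1}(\epsilon)\,\Theta(n^{1/4})$.
\end{Theorem}

\begin{proof}
Here $r=\Theta(n^{1/4})$. Take $\mu$ as in the statement, and for large $n$ put
\[
t_+=r-Q^{-1}(\epsilon+\tfrac1n),\qquad
t_-=\mu r-Q^{-1}(\epsilon-\tfrac1n)>0.
\]
Apply Lemma~\ref{lem:conv} with $t_+$. Apply Lemma~\ref{lem:ach} with $t_-$ and $M=\lceil n^{-1}e^{t_-^2/(2(1+P))}\rceil$, for which $\E P_e\le\epsilon$. We obtain
\[
\frac{t_-^2}{2(1+P)}-\log n\le\log M(n,\epsilon,P)\le\frac{t_+^2}{2}+\log n.
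\]
Both thresholds equal $r-Q^{-1}(\epsilon)+O(n^{-1/4}\log n)$, and $Pt_-^2=O(1)$. Hence both sides have the same expansion, and
\begin{equation}\label{eq:square}
\log M(n,\epsilon,P)=\frac{r^2}{2}-r\,Q^{-1}(\epsilon)+O(\log n).
\end{equation}
Since $nP^2=O(1)$, we have $nC(P)=r^2/2+O(1)$ and $nV(P)=r^2+O(1)$. This proves \eqref{eq:main} and the orders of its terms. Lemma~\ref{lem:power} and \eqref{eq:sandwich} give the three special cases.
\end{proof}

\subsection{Comparison with the Printed Statement}\label{sec:compare}

With $q=Q^{-1}(\epsilon)$, the two inequalities printed in \cite[Theorem~3]{YWL} read
\begin{align*}
\log\Mn&\le 2nC(\Pn)-q\sqrt{nV(\Ps)}+O(\log n),\\
\log\Ms&\ge 2nC(\Ps)-q\sqrt{nV(\Pn)}+O(\log n).
\end{align*}
Theorem~\ref{thm:main} decides both.
\begin{enumerate}
\item The leading terms are printed as $n\log(1+P)$, although they are derived from $nC(P)=\frac n2\log(1+P)$. As printed, the upper bound follows from \eqref{eq:main} with $\Theta(\sqrt n)$ to spare, and the lower bound is false by $\Theta(\sqrt n)$. The factor $1/2$ must be restored.
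\item Each bound uses the dispersion at the other power. By \eqref{eq:powers}, the difference $\sqrt{nV(\Pn)}-\sqrt{nV(\Ps)}$ is positive and of order $n^{1/4}$. With the factor restored, both bounds therefore follow from \eqref{eq:main} when $\epsilon\le1/2$. When $\epsilon>1/2$ both fail, and they become true once each dispersion is taken at its own power, as in \eqref{eq:main}.
\end{enumerate}
The remaining assertion of \cite[Theorem~3]{YWL} gives the orders of the two terms of $\log M^*(n,\epsilon,\delta)$. It is the case $P=P_\delta$ of Theorem~\ref{thm:main} and needs no correction.

\section{Analysis of the Total Variation Distance}\label{sec:tvd}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{The Analytic Formula}

Let $\gamma(a,z)=\int_0^ze^{-s}s^{a-1}\,ds$. The next result is \cite[Theorem~4]{YWL}, where it is derived by integration in spherical coordinates. We use the familiar analysis of the energy detector; compare \cite{YHCZ}.

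\begin{Theorem}\label{thm:tvd}
For $n\ge1$ and $P>0$, put $a=n/2$, $g=a\log(1+P)/P$ and $f=(1+P)g$. Then
\begin{equation}\label{eq:tvd}
v_n(P)=\frac{\gamma(a,f)-\gamma(a,g)}{\Gamma(a)}.
\end{equation}
\end{Theorem}

\begin{proof}
The TVD equals $\PP_0(A)-\PP_1(A)$ for $A=\{p_0\ge p_1\}=\{\|z\|^2/2\le f\}$. Under $\PP_0$, the variable $\|Z\|^2/2$ has distribution function $\gamma(a,\cdot)/\Gamma(a)$. Under $\PP_1$, the same is true of $\|Z\|^2/(2(1+P))$.
\end{proof}

\subsection{The Exact Coefficients}

The definitions give $f^ae^{-f}=g^ae^{-g}$ and $f'/f-g'/g=1/(1+P)$, where primes denote derivatives in $P$. Differentiating \eqref{eq:tvd} therefore yields
\[
v_n'(P)=\frac{g^ae^{-g}}{(1+P)\Gamma(a)}.
\]
Fix $K$ and let $0<P\le K/\sqrt n$. Write $g=a(1-u)$, where $u=P/2+O(P^2)$. Then
\[
\frac{g^ae^{-g}}{(a/e)^a}=e^{a(u+\log(1-u))}=e^{-nP^2/16+O(n^{-1/2})}.
\]
Stirling's formula $\Gamma(a)=\sqrt{2\pi/a}\,(a/e)^a(1+O(1/a))$ now gives, uniformly in this range,
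\begin{equation}\label{eq:deriv}
v_n'(P)=\sqrt{\frac n{4\pi}}\;e^{-nP^2/16}\bigl(1+O(n^{-1/2})\bigr).
\end{equation}

\begin{Proposition}\label{prop:coef}
Fix $\epsilon,\delta\in(0,1)$ and put $\kappa=Q^{-1}((1-\delta)/2)$. The maximal throughput defined by \eqref{eq:def} satisfies
\[
\begin{split}
\log M^*(n,\epsilon,\delta)={}&\kappa\sqrt{2n}-\sqrt\kappa\,(8n)^{1/4}Q^{-1}(\epsilon)\\
&+O(\log n).
\end{split}
\]
\end{Proposition}

\begin{proof}
Continuity and maximality give $v_n(P_\delta)=\delta$. By Lemma~\ref{lem:power} we may integrate \eqref{eq:deriv} from $0$ to $P_\delta$, which gives
\[
\delta=1-2Q\bigl(P_\delta\sqrt{n/8}\bigr)+O(n^{-1/2}).
\]
Hence $r^2=nP_\delta=\kappa\sqrt{8n}+O(1)$. Substitute this in \eqref{eq:square}.
\end{proof}

The first coefficient agrees with the covert capacity under TVD found by Wang and Bloch \cite{WB}.

\subsection{The Effect of Truncation}

We use the standard chi-square tail bound \cite[Example~2.11]{Wain}
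\begin{equation}\label{eq:chi}
\Pr\bigl[|\chi_n^2-n|\ge nh\bigr]\le2e^{-nh^2/8},\qquad 0<h<1.
\end{equation}
From now on $h=n^{-1/2}\log n$, so the right side is $o(1/n)$.

\begin{Proposition}\label{prop:trunc}
Let $P=\Theta(n^{-1/2})$ and $\mu=1-h$. Let $\bar\PP_1$ be the law of Willie's observation, averaged over the truncated Gaussian codebook. Then $V_T(\bar\PP_1,\PP_0)\le v_n(P)$ for all large $n$. In particular, at $\Ps$ and at $P_\delta$ this codebook attains \eqref{eq:main} with TVD at most $\delta$.
\end{Proposition}

\begin{proof}
A vector $X\sim\N(0,\mu PI_n)$ lies in the shell exactly when the $\chi_n^2$ variable $\|X\|^2/(\mu P)$ lies in $[\mu n,n/\mu]$. This interval contains $[n-nh,n+nh]$. By \eqref{eq:chi}, conditioning on the shell changes the input law by $o(1/n)$ in TVD. Adding noise cannot increase this distance, so
\[
V_T(\bar\PP_1,\PP_0)\le v_n(\mu P)+o(1/n).
\]
By \eqref{eq:deriv}, $v_n(P)-v_n(\mu P)=\Theta(\sqrt n\,hP)=\Theta(h)$, which exceeds the last term for large $n$.
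\end{proof}

\begin{Remark}
One may instead read $P$ as the variance of an untruncated Gaussian codebook, with no bound on the norms. The expansion \eqref{eq:main} is then unchanged. By \eqref{eq:chi}, the transmitted codeword has energy between $(1-h)nP$ and $(1+h)nP$ except with probability $o(1/n)$. The proofs of Lemmas~\ref{lem:conv} and~\ref{lem:ach} use the norm of that codeword only. Both bounds thus hold for this shell, on average over the codebook, with an additive error $o(1/n)$. Since $hnP=O(\log n)$, the proof of Theorem~\ref{thm:main} applies with $\epsilon\pm2/n$ in place of $\epsilon\pm1/n$.
\end{Remark}

\section{Conclusion}\label{sec:end}

In the Gaussian codebook model of \cite{YWL}, the covert constraint keeps $nP^2$ bounded. At such powers a half-space estimate and a Chernoff bound already agree to within $O(\log n)$, and both terms of the throughput come from expanding one square. The argument concerns fixed $\epsilon$ and $\delta$ and a codebook hidden from the adversary. It does not address the length of the secret key.

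\begin{thebibliography}{99}

\bibitem{BGT} B. A. Bash, D. Goeckel and D. Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.

\bibitem{WWZ} L. Wang, G. W. Wornell and L. Zheng, ``Fundamental limits of communication with low probability of detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{Bloch} M. R. Bloch, ``Covert communication over noisy channels: A resolvability perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016; arXiv:1503.08778.

\bibitem{WB} S.-Y. Wang and M. R. Bloch, ``Covert MIMO communications under variational distance constraint,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~16, 2021; arXiv:2102.11336.

\bibitem{TB} M. Tahmasbi and M. R. Bloch, ``First- and second-order asymptotics in covert communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

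\bibitem{ZZL} Q. Zhang, L. Zhou and X. Li, ``Exact second-order asymptotics for covert communication over DMCs with variational distance constraints,'' arXiv:2609.24675.

\bibitem{YWL} X. Yu, S. Wei and Y. Luo, ``Total variation distance based performance analysis of covert communication over AWGN channels in non-asymptotic regime,'' arXiv:2007.03456.

\bibitem{YWL0} X. Yu, S. Wei and Y. Luo, ``Finite blocklength analysis of Gaussian random coding in AWGN channels under covert constraint,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~16, 2021; arXiv:1909.11324.

\bibitem{FHJM} M. Fereydounian, H. Hassani, M. V. Jamali and H. Mahdavifar, ``Channel coding at low capacity,'' arXiv:1811.04322.

\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{YCDPP} W. Yang, A. Collins, G. Durisi, Y. Polyanskiy and H. V. Poor, ``Beta-beta bounds: Finite-blocklength analog of the golden formula,'' arXiv:1706.05972.

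\bibitem{YYWZ} X. Yu, C. Ying, S. Wei and X.-P. Zhang, ``First- and second-order bounds for covert communication over AWGN channels,'' arXiv:2305.17924.

\bibitem{LWZ} C. Liu, J. Wang and L. Zhou, ``Second-order asymptotics for covert communication over MIMO AWGN channels,'' arXiv:2612.43298.

\bibitem{PPVe} Y. Polyanskiy, H. V. Poor and S. Verd\'u, ``Minimum energy to send $k$ bits through the Gaussian channel with and without feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{Shannon} C. E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Information and Control}, vol.~1, 1957.

\bibitem{YHCZ} S. Yan, B. He, Y. Cong and X. Zhou, ``Covert communication with finite blocklength in AWGN channels,'' arXiv:1701.08891.

\bibitem{Wain} M. J. Wainwright, \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\end{thebibliography}
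\end{document}
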